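# Wide-Angle SAR Autofocus from a Known Symmetric Footprint: Exact Limits in Gaussian Clutter

Claude

*Autonomous unpublished manuscript*

**Abstract**—Multichannel autofocus (MCA) focuses a synthetic aperture radar (SAR) image by using the darkness outside the antenna footprint. We determine how much focus a footprint can supply. The model is a single look at Gaussian clutter in white noise, with a known centrally symmetric footprint, a known noise level, and one unknown phase per pulse. For any collection geometry and dynamic range, a weighted semidefinite form of MCA returns the exact maximum-likelihood estimate with high probability and attains the Cramér–Rao bound to first order, provided that an explicit leakage parameter times the logarithm of the sample count is small. We then treat polar grids of fixed aperture angle, fractional bandwidth and noise level, as the number $M$ of pulses grows. If the footprint is band-limited and adjacent pulses are correlated, the residual phase converges to a Brownian motion, and the best expected Strehl ratio of any algorithm converges to an explicit constant below one. If the footprint is a sharp-edged disc inside the range swath, the optimal loss has order $(\log M)/M$. The same semidefinite program is asymptotically optimal in both cases.

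**Index Terms**—SAR autofocus, multichannel autofocus, polar format, semidefinite relaxation, Cramér–Rao bound, minimax estimation.

## I. INTRODUCTION

A synthetic aperture radar that misjudges its distance to the scene records each pulse with a wrong phase. If $G[k,r]$ is the Fourier sample at frequency $r$ of pulse $k$, the recorded data are

$$\tilde G[k,r]=e^{i\phi_e[k]}G[k,r],\qquad k=0,\dots,M-1. \tag{1}$$

Autofocus is the estimation of $\phi_e$. Most methods rely on bright scatterers. Morrison, Do and Munson [1] proposed to rely on the illumination instead: their MCA algorithm selects the correction that leaves the least energy outside the antenna footprint. They proved a necessary condition for noiseless uniqueness and observed that a gradual antenna taper makes the problem poorly conditioned. They left open how well the approach works at large angles, where the polar sampling grid is far from Cartesian.

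MCA was later adapted to polar data [2], [3], and identifiability and noise sensitivity were studied in [3]. In [4], its eigenvector step was replaced by a semidefinite relaxation, with experimental support. We know of no tightness or minimax theorem in this line of work. The blind calibration literature proves uniqueness for generic sensing matrices [5] and stability for random ones [6], [7]. Recent minimax rates for speckle with phase errors also assume a random sensing matrix [8]. In phase synchronization, the relaxation is known to be tight [9], [10] and minimax optimal [11]. Those results assume independent noise on a complete or random measurement graph. In polar SAR, all pulse correlations come from one speckle realization, and distant pulses are almost uncorrelated.

We answer the wide-angle question for Gaussian clutter under a known, centrally symmetric footprint. Such a scene has no point targets, so it isolates the information that MCA was designed to use. There are three results.

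1. *Any geometry* (Theorem 1). Let $d$ be the number of samples, and let $\rho$ measure the leakage caused by a phase error of Cramér–Rao size. If $\rho\log d$ is small, a weighted version of the relaxation in [4] is tight and efficient. No independent channels, spectral gap or bound on dynamic range are needed.
2. *Finite antennas on a polar grid* (Theorem 2). For a band-limited footprint with correlated adjacent pulses, we find the limiting law of the residual phase and the exact limit of the optimal focus. At a fixed noise level, no algorithm approaches perfect focus, however large the image.
3. *Sharp edges on a polar grid* (Theorem 3). For a disc inside the range swath, focus becomes perfect at the optimal rate $(\log M)/M$, at every fixed angle below $2\pi$ and every fixed noise level.

Some ingredients have precedents. Accumulation of pulse-to-pulse errors is familiar from shear averaging [12] and sonar micronavigation [13]. The information density in Theorem 2 is a polar version of the one in the Doppler centroid bound [14]. The network interpretation of Fisher information appears in [15], and the dual certificate is the standard one [9]. The main new step is Proposition 5. It shows that the restored data obey Gaussian bounds, even though the correction was fitted to those same data.

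Section II gives the model. Section III defines the estimator and a bound for all estimators. Section IV treats arbitrary geometries, and Section V treats the polar grid.

## II. PROBLEM SETUP

### A. Notation

The $d$ samples are divided into $M\ge2$ pulses, and $P_k$ is the coordinate projection onto pulse $k$. For $x\in\mathbb C^M$, put $D_x=\sum_kx_kP_k$. Products and exponentials of vectors are entrywise, and $V$ is the space of real vectors with zero sum.

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. For a random vector or matrix $Z$, $\|Z\|_{L^q}$ is the $L^q$ norm of $|Z|$ or $\|Z\|$. The derivative of $F$ in direction $h$ is $F'[h]$. Before Section V, $c$ and $C$ denote positive absolute constants.

### B. Problem Description

We observe $\tilde G=D_{e^{i\phi_e}}G$, where $G\sim\mathcal{CN}(0,\Sigma)$ includes the noise. **Throughout, $\Sigma$ is known, positive definite and real.** For Fourier samples at arbitrary locations, $\Sigma$ is real whenever the mean power of the illuminated scene is centrally symmetric.

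An estimate $\hat\phi$ leaves the residual $\psi=\phi_e-\hat\phi$, which matters only up to a constant and modulo $2\pi$. We measure focus by the Strehl ratio, the normalized power of the point response at the true location:

$$\mathrm{St}(\psi)=\Big|\frac1M\sum_ke^{i\psi_k}\Big|^2=\frac1{M^2}\sum_{j,k}\cos(\psi_k-\psi_j),\qquad \mathrm{St}^\star=\sup_{\hat\phi}\inf_{\phi_e}\mathbb E\,\mathrm{St}(\psi). \tag{2}$$

The Fisher information matrix of $\phi_e$ is

$$J_{jk}=2\operatorname{tr}(P_j\Sigma^{-1}P_k\Sigma)-2\operatorname{tr}(P_jP_k). \tag{3}$$

It annihilates constants. We assume that it has rank $M-1$. By (9) below, this says that the pulses do not split into two uncorrelated groups. With $J^+$ the pseudoinverse, define

$$R_{jk}=(e_k-e_j)^TJ^+(e_k-e_j),\qquad \tau=\frac{\operatorname{tr}J^+}{M}.$$

Let $y\sim\mathcal N(0,J^+)$. The *leakage* $\rho$ is the least number such that

$$\mathbb E\,D_y\Sigma D_y\preceq\rho\,\Sigma,\qquad \mathbb E\,D_y\Sigma^{-1}D_y\preceq\rho\,\Sigma^{-1}. \tag{4}$$

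The first inequality says that an error of Cramér–Rao size leaks into each mode at most a fraction $\rho$ of that mode's own power.

## III. RESTORATION FRAMEWORK

### A. Weighted MCA

The maximum-likelihood correction $f=e^{-i\hat\phi}$ minimizes $f^HBf$ subject to $|f_k|=1$, where

$$B_{jk}=\tilde G^HP_j\Sigma^{-1}P_k\tilde G.$$

For a Cartesian image with one bright level and one dark level, this amounts to minimizing the energy in the dark pixels, as in [1]. We solve the relaxation

$$\min\ \operatorname{tr}(BZ)\quad\text{subject to}\quad Z\succeq0,\quad Z_{kk}=1. \tag{5}$$

We call (5) *tight* if it has a unique solution and that solution has the form $ff^H$. In that case we return $f$. Otherwise we return any estimate.

A sufficient condition for tightness is that, for some real numbers $\lambda_k$,

$$(fx)^HB(fx)-\sum_k\lambda_k|x_k|^2\ge0\quad(x\in\mathbb C^M),\quad\text{with equality exactly for constant }x. \tag{6}$$

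Indeed, $B-\operatorname{diag}\lambda$ is then positive semidefinite with kernel spanned by $f$.

Changing $\phi_e$ conjugates $B$ by a diagonal unitary matrix. We therefore take $\phi_e=0$ when analyzing (5), so that $f=e^{i\psi}$.

### B. Whitened Form

Define

$$\xi=\Sigma^{-1/2}G,\qquad A_x=\Sigma^{-1/2}D_x\Sigma^{1/2},\qquad \Delta_x=A_x-A_x^T.$$

Then $\xi\sim\mathcal{CN}(0,I)$, and

$$A_xA_{x'}=A_{xx'},\quad A_x^H=A_{\bar x}^T,\quad x^HBx=|A_x\xi|^2,\quad \|x\|_J^2:=x^HJx=\|\Delta_x\|_F^2. \tag{7}$$

The score in a real direction $\eta$ is $i\xi^H\Delta_\eta\xi$, whose variance is $\|\eta\|_J^2$.

Fix a $J$-orthonormal basis $u_1,\dots,u_{M-1}$ of $V$, and abbreviate $A_m=A_{u_m}$ and $\Delta_m=\Delta_{u_m}$. The $\Delta_m$ are real, antisymmetric and Frobenius-orthonormal. Since $J^+=\sum_mu_mu_m^T$, (4) and Cauchy–Schwarz give

$$\begin{gathered}\sum_mA_mA_m^T\preceq\rho I,\qquad \sum_mA_m^TA_m\preceq\rho I,\qquad \sum_m\Delta_m^T\Delta_m\preceq4\rho I,\\ \|\eta\|_\infty\le\|A_\eta\|\le\sqrt\rho\,\|\eta\|_J\quad(\eta\in V).\end{gathered} \tag{8}$$

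In particular, $\tau\le\max_kJ^+_{kk}\le\rho$ and $R_{jk}\le4\rho$.

Let $c_{jk}=\|P_j\Sigma P_k\|_F^2$ and $\mathcal E(x)=\sum_{j,k}c_{jk}|x_j-x_k|^2$. From $\Delta_x=\Sigma^{-1/2}[D_x,\Sigma]\Sigma^{-1/2}$ and (4),

$$\frac{\mathcal E(x)}{\|\Sigma\|^2}\le\|x\|_J^2\le\|\Sigma^{-1}\|^2\mathcal E(x),\qquad \rho\le\|\Sigma\|\,\|\Sigma^{-1}\|\max_kJ^+_{kk}. \tag{9}$$

### C. A Bound for Every Estimator

The following is a circular version of the Bayesian Cramér–Rao argument.

**Proposition 1 (Limit on focus):** If $\phi_e$ is uniform on the torus, every estimator satisfies $\mathbb E\cos(\psi_k-\psi_j)\le(1+R_{jk})^{-1/2}$. Consequently, $1-\mathrm{St}^\star\ge(1-3\rho)\tau$.

*Proof:* Put $h=\psi_k-\psi_j$, and integrate by parts in $\phi_e$ along $\eta=J^+(e_k-e_j)$. The derivative of $h$ and the variance of the score both equal $R_{jk}$. Cauchy–Schwarz gives

$$R_{jk}(\mathbb E\cos h)^2\le\mathbb E\sin^2h\le1-(\mathbb E\cos h)^2.$$

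For the last claim, use (2), the inequality $1-(1+s)^{-1/2}\ge s/2-3s^2/8$, and the facts $R_{jk}\le4\rho$ and $\sum_{j,k}R_{jk}=2M^2\tau$. ∎

## IV. PERFORMANCE ANALYSIS

**Theorem 1 (Tightness and efficiency in any geometry):** In the model of Section II, suppose that $p\ge C\log d$ and $\epsilon:=\sqrt{\rho p}\le c$. For every $\phi_e$, there is an event $E$ of probability at least $1-e^{-p}$ on which (5) is tight and its residual has a representative $\psi\in V$ with $\|\psi\|_\infty\le C\epsilon$. Moreover,

$$\mathbb E[\psi\psi^T1_E]\preceq(1+C\epsilon+Ce^{-p})J^+, \tag{10}$$

$$(1-3\rho)\tau\le1-\mathrm{St}^\star\le\sup_{\phi_e}\big(1-\mathbb E\,\mathrm{St}(\psi)\big)\le(1+C\epsilon)\tau+Ce^{-p}. \tag{11}$$

If $\Sigma$ has bounded condition number, (9) shows that it suffices for $\max R_{jk}\log d$ to be small. By Proposition 1, accurate estimation of all phase differences requires $\max R_{jk}$ to be small. The hypothesis is then necessary up to one logarithm.

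The proof occupies Subsections A–E. We deform $\mathbb EB$ into $B$ and show that a certified minimizer survives the deformation.

### A. Gaussian Tools

Let $\zeta,\zeta'$ be copies of $\xi$, and let $\Gamma$ be a $d\times d$ matrix of independent $\mathcal{CN}(0,1)$ entries. Take $\xi,\zeta,\zeta',\Gamma,y$ independent. We use three standard facts, in which $\nu$ is any seminorm and $q\ge2$.

* **(G1)** The Maurey–Pisier inequality [16]: if $F$ is locally Lipschitz with polynomially bounded derivative, then $\|\nu(F(\xi)-\mathbb EF)\|_{L^q}\le\frac\pi2\|\nu(F'(\xi)[\zeta])\|_{L^q}$.
* **(G2)** If centered Gaussian vectors have real covariances $\operatorname{Cov}Z_1\preceq a^2\operatorname{Cov}Z_2$, then $\|\nu(Z_1)\|_{L^q}\le a\|\nu(Z_2)\|_{L^q}$. This follows from Jensen's inequality.
* **(G3)** The matrix Gaussian series bound [17, Thm. 4.1.1]: a centered Gaussian matrix with both dimensions at most $d$ satisfies $\|Z\|_{L^p}\le C\sqrt p\,(\|\mathbb EZ^HZ\|+\|\mathbb EZZ^H\|)^{1/2}$ for our $p$.

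In particular, $\|A_y\|_{L^p}\le C\epsilon$.

### B. The Certificate

For $t\in[0,1]$ and $\psi\in V$, put

$$U=e^{iA_\psi},\qquad W=U\big(t\xi\xi^H+(1-t)I\big)U^H,\qquad \langle X\rangle=\operatorname{tr}(XW).$$

Then $Q_t(\psi):=\langle I\rangle=f^HB_tf$, where $f=e^{i\psi}$ and $B_t=tB+(1-t)\mathbb EB$.

For real $\eta$, define $\delta_\eta X=XA_\eta-A_\eta^TX$, and write $\delta_m=\delta_{u_m}$. Because $U$ commutes with $A_\eta$,

$$\partial_\eta\langle X\rangle=i\langle\delta_\eta X\rangle,\qquad \operatorname{tr}\big(U^H(\delta_\eta X)U\big)=\operatorname{tr}(XU\Delta_\eta U^H). \tag{12}$$

In the basis $(u_m)$, the gradient of $Q_t$ is thus $(i\langle\Delta_n\rangle)_n$, and its Hessian is $(-\langle\delta_m\Delta_n\rangle)_{mn}$.

Let $\Pi$ be the Frobenius-orthogonal projection onto the complex span of the $\Delta_m$. Expansion gives $A_{x'}^T\Delta_x+\Delta_{x'}A_x=\Delta_{x'x}$. Hence the following two expressions agree:

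$$X(x',x):=2\Pi^\perp(A_{x'}^T\Delta_x)=-2\Pi^\perp(\Delta_{x'}A_x). \tag{13}$$

Set $X_{mn}=X(u_m,u_n)$ and $S=(\langle X_{mn}\rangle)_{mn}$.

**Proposition 2 (Certificate):** The matrix $S$ is Hermitian, and $\operatorname{Re}S$ is the Hessian of $Q_t$. At $t=0$, the point $\psi=0$ is stationary and $S=I$. If $\psi$ is stationary and $S\succeq I/2$, then

$$Q_t(\psi')-Q_t(\psi)\ge\tfrac14\|e^{i(\psi'-\psi)}\|_J^2\quad\text{for all }\psi'. \tag{14}$$

If also $t=1$, then (5) is tight with $f=e^{i\psi}$.

*Proof:* The projection $\Pi$ commutes with transposition, so (13) gives $X_{mn}^T=X_{nm}$. These matrices are real, and the symmetric part of $X_{mn}$ is $-\delta_m\Delta_n$. This proves the first sentence. The second follows from $\operatorname{tr}\Delta_n=0$ and $\operatorname{tr}X_{mn}=\operatorname{tr}(\Delta_m^T\Delta_n)$.

At a stationary point, $\langle\Delta_x\rangle=0$ for all complex $x$. Thus $\lambda_k=\langle A_{e_k}^T\rangle$ is real, and $\Pi^\perp$ may be omitted inside $\langle\cdot\rangle$. If $x$ equals $\sum_ma_mu_m$ plus a constant, then

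$$(fx)^HB_t(fx)-\sum_k\lambda_k|x_k|^2=\langle A_{\bar x}^T\Delta_x\rangle=\tfrac12a^HSa.$$

This gives (14) and (6). ∎

Let $Y(v)$ be the matrix with columns $\Delta_mv$, so that $|\Delta_xv|\le\|Y(v)\|\,\|x\|_J$. For a seminorm $\nu$ on $d\times d$ matrices, put

$$[\nu]=\|\nu(\zeta\zeta'^H)\|_{L^p}+\|\nu(\Gamma)\|_{L^p}.$$

The seminorm that controls $S$ is $\nu_0(Z)=\|(\operatorname{tr}X_{mn}Z)_{mn}\|$.

**Proposition 3 (Bounds for Gaussian data):** $\|Y(\zeta)\|_{L^p}\le2$ and $[\nu_0]\le C\epsilon$.

*Proof:* Call a finite family $T=(T_\alpha)$ of real $d\times d$ matrices *admissible* if $\sum T_\alpha T_\alpha^T\preceq I$ and $\sum T_\alpha^TT_\alpha\preceq I$. Let $Y_T(\zeta)$ be the vertical stack of the matrices $Y(T_\alpha\zeta)$, and let $\mu=\sup_T\|Y_T(\zeta)\|_{L^{2p}}$. This is finite, since $\|Y_T(\zeta)\|_F\le2\sqrt\rho\,|\zeta|$.

Throughout this proof, $x=\sum a_mu_m$ with $|a|=1$. We have $\mathbb E|Y_Ta|^2=\sum_\alpha\|\Delta_xT_\alpha\|_F^2\le1$. Applying (G1) to $Y_T^HY_T$ therefore gives

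$$\|Y_T\|_{L^{2p}}^2\le1+\pi\|Z\|_{L^p},\qquad Z=Y_T(\zeta')^HY_T(\zeta).$$

Given $\zeta$, the matrix $Z$ is Gaussian. By (8) and admissibility,

$$\mathbb E_{\zeta'}|Za|^2=\sum_m\Big|\sum_\alpha T_\alpha^T\Delta_m\Delta_xT_\alpha\zeta\Big|^2\le4\rho\|Y_T(\zeta)\|^2,$$

$$\mathbb E_{\zeta'}|Z^Ta|^2\le\sum_{n,\alpha}|\Delta_x\Delta_nT_\alpha\zeta|^2\le4\rho\|Y_{T'}(\zeta)\|^2.$$

Here $T'=(\Delta_nT_\alpha/(2\sqrt\rho))_{n,\alpha}$ is again admissible. By (G3), $\mu^2\le1+C\epsilon\mu$, so $\mu\le2$. This proves the first claim.

Now use the two expressions in (13), one for each index. They give

$$\sum_m\|X(u_m,x)\|_F^2\le4\rho,\qquad\sum_n\|X(x,u_n)\|_F^2\le4\rho.$$

By (G3), $\|\nu_0(\Gamma)\|_{L^p}\le C\epsilon$. Since $|\Pi(Z)\zeta|\le\|Y(\zeta)\|\,\|Z\|_F$ for every $Z$, they also give

$$\sum_m|X(u_m,x)\zeta|^2\le16\rho\|Y(\zeta)\|^2,\qquad \sum_n|X(x,u_n)\zeta|^2\le8\rho\big(\|Y_T(\zeta)\|^2+\|Y(\zeta)\|^2\big),$$

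with the admissible family $T=(A_n/\sqrt\rho)_n$. Applying (G3) conditionally on $\zeta$ yields $\|\nu_0(\zeta\zeta'^H)\|_{L^p}\le C\epsilon$. ∎

### C. Dependence of the Minimizer on the Data

Put $K=6e^{10}$. Call $(\xi,\psi)$ *good at time $t$* if $\psi\in V$ is stationary for $Q_t$ and

$$\|A_\psi\|\le\tfrac18,\qquad\|S-I\|\le\tfrac12,\qquad\|Y(U\xi)\|\le K,\qquad|\xi|^2\le e^{3p}. \tag{15}$$

Let $E_t$ be the compact set of those $\xi$ that have a good $\psi$. Write $A_\eta^s=A_\eta-\Delta_\eta/2$ for the symmetric part of $A_\eta$.

**Proposition 4 (Lipschitz extension):** Suppose that $\mathbb P(E_t^c)\le2e^{-2p}$. There is a $7K$-Lipschitz map $\Psi:\mathbb C^d\to(V,\|\cdot\|_J)$ that equals the good $\psi$ on $E_t$ and satisfies

$$\|A_\Psi\|\le\tfrac18,\qquad\Psi(-\xi)=\Psi(\xi),\qquad\Psi(\bar\xi)=-\Psi(\xi),$$

$$\mathbb E\|\Psi'[iA_\eta^s\xi]\|_J^2\le C\|\eta\|_J^2\qquad(\eta\in V). \tag{16}$$

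*Proof:* Let $(\xi_1,\psi_1)$ and $(\xi_2,\psi_2)$ be good. Put $\eta=\psi_2-\psi_1$ and $z=e^{i\eta}$. By (7),

$$H:=U_2^HU_2-U_1^HU_1=U_2^H\Delta_zU_1=-U_1^H\Delta_{\bar z}U_2.$$

Adding the two instances of (14) gives

$$\tfrac12\|z\|_J^2\le t\operatorname{Re}\big[(\xi_1-\xi_2)^HH(\xi_1+\xi_2)\big]\le2e^{1/8}K\,|\xi_1-\xi_2|\,\|z\|_J.$$

Telescoping the powers in $\Delta_z=e^{iA_\eta}-e^{iA_\eta^T}$ gives $\|\Delta_z-i\Delta_\eta\|_F\le(e^{1/4}-1)\|\eta\|_J$. Hence $\|\eta\|_J\le7K|\xi_1-\xi_2|$. In particular, the good $\psi$ is unique.

Extend this map by Kirszbraun's theorem, project onto the convex set $\{\|A_\psi\|\le1/8\}$, and average over the two required symmetries. Goodness is invariant under $(\xi,\psi)\mapsto(-\xi,\psi)$ and, because $\Sigma$ is real, under $(\xi,\psi)\mapsto(\bar\xi,-\psi)$. The values on $E_t$ are therefore unchanged.

A locally Lipschitz function has zero derivative almost everywhere on its zero set. We may thus differentiate the stationarity equations almost everywhere on $E_t$. In the basis $(u_m)$, (12) gives

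$$(\operatorname{Re}S)\big(\Psi'[iA_\eta\xi]+\eta\big)=-(1-t)\big(\operatorname{tr}(\Delta_nU\Delta_\eta U^H)\big)_n.$$

By Bessel's inequality, $\|\Psi'[iA_\eta\xi]\|_J\le C\|\eta\|_J$ on $E_t$. Off $E_t$, the Lipschitz bound gives $C\|\eta\|_J|\xi|$, and $\mathbb E|\xi|^21_{E_t^c}\le2de^{-p}\le2$. Finally, $\mathbb E\|\Psi'[i\Delta_\eta\xi]\|_J^2\le C\|\eta\|_J^2$ by the Lipschitz bound. Together these prove (16). ∎

### D. Gaussian Bounds for the Restored Data

From now on, $U$, $W$ and $S$ are evaluated at $\Psi(\xi)$, and $\hat\xi=U\xi$. Since $\mathbb E\Psi=0$, (G1) and (G2) give

$$\|A_\Psi\|_{L^p}+\|U-I\|_{L^p}\le C\|A_y\|_{L^p}\le C\epsilon. \tag{17}$$

**Proposition 5 (Transfer):** Under the hypothesis of Proposition 4, the following hold for all seminorms $\nu$, matrices $X$ and vectors $\eta\in V$.

(a) $\|\nu(\hat\xi-\xi)\|_{L^q}\le C\epsilon\|\nu(\xi)\|_{L^q}$ for $2\le q\le p$.

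(b) $|\mathbb E\,\hat\xi^H(\delta_\eta X)\hat\xi-\operatorname{tr}(X\Delta_\eta)|\le C\epsilon\|X\|_F\|\eta\|_J$.

(c) $\|\nu(W-\mathbb EW)\|_{L^p}\le C[\nu]$.

*Proof:* In each part, we bound an optimal constant in terms of itself. These constants are finite. For (a) and (c), this is because (G2) implies $\nu(v)\le C|v|\,\|\nu(\zeta)\|_{L^q}$ and $\nu(Z)\le C\|Z\|_F[\nu]$.

*(a)* Let $a$ be the least constant, over all $\nu$, that can replace $C\epsilon$. The function $\hat\xi-\xi$ is odd in $\xi$, so it has mean zero. Its derivative is $(U-I)\zeta+iA_{\Psi'[\zeta]}\hat\xi$. By (G1), (G2) and (17),

$$\|\nu(\hat\xi-\xi)\|_{L^q}\le C\epsilon\|\nu(\xi)\|_{L^q}+C\|\nu(A_y\hat\xi)\|_{L^q}.$$

For fixed $y$, $\nu(A_y\,\cdot)$ is a seminorm. The last norm is therefore at most $(1+a)\|A_y\|_{L^q}\|\nu(\xi)\|_{L^q}$. Hence $a\le C\epsilon(1+a)$, which proves (a).

*(b)* Now let $a$ be the least constant such that $F=\hat\xi^HX\hat\xi$ satisfies $\|F-\mathbb EF\|_{L^2}\le a\|X\|_F$ for all $X$. Put $v=(\hat\xi^H(\delta_mX)\hat\xi)_m$. By (8),

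$$\|v-\mathbb Ev\|_{L^2}\le2a\sqrt\rho\,\|X\|_F. \tag{18}$$

With dot products taken in the basis $(u_m)$,

$$F'[h]=\ell(Uh)+iv\cdot\Psi'[h],\qquad\ell(h)=h^HX\hat\xi+\hat\xi^HXh.$$

Take $h=iA_\eta^s\xi$. This vector field generates unitary rotations, which preserve the law of $\xi$. Thus $\mathbb EF'[h]=0$ and $\mathbb E\Psi'[h]=0$. Also, $Uh=iA_\eta\hat\xi-\frac i2U\Delta_\eta\xi$ and $\ell(iA_\eta\hat\xi)=iv\cdot\eta$. It follows that

$$i\,\mathbb Ev\cdot\eta=\mathbb E\,\ell\big(\tfrac i2U\Delta_\eta\xi\big)-i\,\mathbb E\big[(v-\mathbb Ev)\cdot\Psi'[h]\big].$$

Replacing $U$ by $I$ and $\hat\xi$ by $\xi$ turns the first term on the right into $i\operatorname{tr}(X\Delta_\eta)$. By (a), (17) and Hölder's inequality, the replacement costs at most $C\epsilon\|X\|_F\|\eta\|_J$. The second term is bounded by (16) and (18). Therefore

$$|\mathbb Ev\cdot\eta-\operatorname{tr}(X\Delta_\eta)|\le C(\epsilon+a\sqrt\rho)\|X\|_F\|\eta\|_J. \tag{19}$$

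Together, (18) and (19) give $\|v\|_{L^2}\le C(1+a\sqrt\rho)\|X\|_F$. Applying (G1) to $F$ and using (a) gives

$$\|F-\mathbb EF\|_{L^2}\le C\big(\|X\|_F+\|v\|_{L^2}\big).$$

Thus $a\le C(1+a\sqrt\rho)$. Hence $a\le C$, and (19) proves (b).

*(c)* Put $F=\hat\xi\hat\xi^H$. Let $a$ be the least constant with $\|\nu(F-\mathbb EF)\|_{L^p}\le a[\nu]$ for all $\nu$. We have

$$F'[\zeta]=U\zeta\hat\xi^H+\hat\xi(U\zeta)^H+i\big(A_{\Psi'[\zeta]}F-FA_{\Psi'[\zeta]}^T\big).$$

By (G2) and (a), the first two terms contribute at most $C[\nu]$ in (G1). By (G2), the third contributes at most $C\|\nu_y(F)\|_{L^p}$, where $\nu_y(Z)=\nu(A_yZ-ZA_y^T)$.

For fixed $y$, (G2) gives $[\nu_y]\le2\|A_y\|[\nu]$. Hence $\|\nu_y(F-\mathbb EF)\|_{L^p}\le C\epsilon a[\nu]$.

By duality, (b) implies $\|A_\eta(\mathbb EF)-(\mathbb EF)A_\eta^T\|_F\le2\|\eta\|_J$. Comparison with $\Gamma$ through (G2) then gives $\|\nu_y(\mathbb EF)\|_{L^p}\le C[\nu]$. Thus $a\le C+C\epsilon a$, and $a\le C$.

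The remaining part of $W$ is $UU^H$, whose derivative is $iU\Delta_{\Psi'[\zeta]}U^H$. Given $\xi$, this is Gaussian with covariance at most $C$ times that of $\Gamma$. Applying (G1) and (G2) completes the proof. ∎

### E. Proof of Theorem 1

*One time.* Suppose that $\mathbb P(E_t^c)\le2e^{-2p}$. Conjugating $\xi$ conjugates $S$, so $\mathbb ES$ is real and equals the mean Hessian. Proposition 5(b) with $X=\Delta_x$, together with (12) and (17), gives $\|\mathbb ES-I\|\le C\epsilon$. Propositions 3 and 5 now yield

$$\|A_\Psi\|_{L^p}\le C\epsilon,\qquad\|S-I\|_{L^p}\le C\epsilon,\qquad\|Y(\hat\xi)\|_{L^p}\le3. \tag{20}$$

By Markov's inequality, outside an event of probability $3e^{-10p}$ the first three quantities in (15) are at most half their limits.

*Continuation.* Fix $\xi\in E_t$ with this margin. While (15) holds, the Hessian is at least $I/2$, so the implicit function theorem continues the stationary point in $t$.

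Both $\|W\|_F$ and $\|\partial_tW\|_F$ are at most $Ce^{3p}$. Bessel's inequality gives $\|\dot\psi\|_J\le Ce^{3p}$, and so the total derivative satisfies $\|\dot W\|_F\le Ce^{6p}$. By (8) and (13), the three quantities change at speed at most $Ce^{6p}$. The point therefore stays good for a further time $e^{-7p}$.

At $t=0$, Propositions 2 and 3 and Markov's inequality give $\mathbb P(E_0^c)\le e^{-2p}+e^{-10p}$. Divide $[0,1]$ into $\lceil e^{7p}\rceil$ equal steps. By induction, after $l$ steps,

$$\mathbb P(E_t^c)\le e^{-2p}+(3l+1)e^{-10p}\le2e^{-2p}.$$

At $t=1$, take $E=E_1\cap\{\|A_\Psi\|\le C\epsilon\}$. Proposition 2, (8) and (20) prove the probability, tightness and uniform error claims.

*Efficiency.* At $t=1$, differentiating the stationarity equations gives

$$(\operatorname{Re}S)\Psi'[\zeta]=-2\operatorname{Im}\big(Y(\hat\xi)^HU\zeta\big)\quad\text{almost everywhere on }E_1.$$

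Let $a$ be a real unit coordinate vector. The function $a\cdot\Psi$ is even and centered, so its Hermite expansion starts in degree two. The Gaussian Poincaré inequality therefore holds with an extra factor $1/2$:

$$\mathbb E(a\cdot\Psi)^2\le\tfrac12\mathbb E(a\cdot\Psi'[\zeta])^2\le\mathbb E\big[|U^HY(\hat\xi)(\operatorname{Re}S)^{-1}a|^21_{E_1}\big]+Ce^{-2p}.$$

On $E_1$, the norm inside the expectation is at most $|Y(\hat\xi)a|+C\|S-I\|+C\|A_\Psi\|$. Since $\mathbb E|Y(\xi)a|^2=1$, Proposition 5(a) and (20) prove (10).

Finally, $1-\mathrm{St}(\psi)\le|\psi|^2/M$ for $\psi\in V$. With Proposition 1, this proves (11). ∎

### F. Special Case: Low-Return Rows

Consider the Cartesian setting of [1], with an $M\times N$ image of independent Gaussian pixels. Let $R\le M/2$ be odd. The $R$ rows cyclically centered on row zero have variance $\gamma^2\in(0,1/4]$, and the others have variance one.

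The matrix $J$ is circulant. For $x_k=e^{2\pi ikn/M}$, the operator $D_x$ shifts the image by $n$ rows. Hence $\|x\|_J^2=2N\min(|n|,R)(\gamma^{-1}-\gamma)^2$, where $|n|$ is cyclic distance. With (9), this gives

$$\tau=\frac{\gamma^2}{2N(1-\gamma^2)^2}\sum_{n=1}^{M-1}\frac1{\min(|n|,R)},\qquad\rho\le\frac{\tau}{\gamma^2}.$$

Theorem 1 thus applies, uniformly in $\gamma$, once $N\ge C(M/R+\log R)\log(MN)$. Proposition 3 of [1] shows that MCA needs $N\ge(M-1)/R$ even without noise. Up to logarithms, the same count suffices for optimal estimation with noise.

## V. APPLICATION TO WIDE-ANGLE DATA ACQUISITION

### A. The Polar Grid

Fix an aperture angle $0<\Theta<2\pi$, band limits $0<s_1<s_2$, and a noise level $\sigma>0$. With $n(\theta)=(\cos\theta,\sin\theta)$, the samples lie at

$$\omega_{k,r}=r\,n(k\Theta/M),\qquad0\le k<M,\quad r\in\mathbb Z\cap[s_1M,s_2M].$$

In these units, the unambiguous range swath has length $2\pi$.

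The footprint is an even, integrable power pattern $w\ge0$, fixed on the ground. With $\hat w(\omega)=\int w(x)e^{-i\omega\cdot x}dx$, white Gaussian clutter gives

$$\Sigma=\sigma^2I+\big[\hat w(\omega_{j,r}-\omega_{k,r'})\big].$$

We let $M\to\infty$. Constants may now depend on $\Theta,s_1,s_2,\sigma$ and $w$. The grid satisfies

$$|\omega_{j,r}-\omega_{k,r'}|^2=(r-r')^2+4rr'\sin^2\frac{\Theta(j-k)}{2M}\asymp(r-r')^2+(j-k)^2. \tag{21}$$

### B. Band-Limited Footprints

The far-field pattern of a finite antenna has a compactly supported Fourier transform. For such a footprint, and for $s\in[s_1,s_2]$ and $t\in[0,1]$, define

$$v_{s,t}(\alpha)=\sigma^2+\sum_{m\in\mathbb Z^2}\hat w\big(m_1s\Theta\,n'(t\Theta)+m_2\,n(t\Theta)\big)e^{im\cdot\alpha}.$$

By Poisson summation, this is the noise floor plus the footprint aliased by the local sampling lattice. In particular, $v_{s,t}\ge\sigma^2$. Put

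$$\kappa(t)=\int_{s_1}^{s_2}\int_{[0,2\pi]^2}\big(\partial_{\alpha_1}\log v_{s,t}\big)^2\frac{d\alpha}{4\pi^2}\,ds,\qquad\Lambda(t)=\int_0^t\frac{dt'}{\kappa(t')}. \tag{22}$$

**Theorem 2 (Exact wide-angle limit):** Suppose that $\hat w$ has compact support and has no zero on the circle $|\omega|=s_1\Theta$. Then the following hold as $M\to\infty$.

(a) The program (5) is tight with probability tending to one.

(b) Its residual has a real representative for which $(\psi_{\lfloor tM\rfloor}-\psi_0)_{0\le t<1}$ converges in finite-dimensional distributions to $\mathsf B(\Lambda(t))$, where $\mathsf B$ is standard Brownian motion.

(c) It is asymptotically optimal among all estimators, and

$$\lim\mathrm{St}^\star=\lim\mathbb E\,\mathrm{St}(\psi)=\int_0^1\!\!\int_0^1e^{-|\Lambda(t)-\Lambda(t')|/2}\,dt\,dt'<1. \tag{23}$$

The condition on the circle says that adjacent pulses are correlated at the lowest frequency. It makes the continuous function $\kappa$ positive. It holds, for example, for $w(x)=\operatorname{sinc}^4(x_1/W_1)\operatorname{sinc}^4(x_2/W_2)$ when $s_1\Theta\max(W_1,W_2)<4\pi$. This is the power pattern obtained from the antenna window of [1] in each coordinate.

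*Proof:* *Step 1: Locality.* By (21), $\Sigma$ couples only samples whose indices differ by a bounded amount. Hence $\sigma^2I\preceq\Sigma\preceq CI$, and $J$ is banded with entries $O(M)$. The Neumann series

$$\Sigma^{-1}=C^{-1}\sum_{m\ge0}(I-\Sigma/C)^m$$

gives $\|P_j\Sigma^{-1}P_k\|\le Cq^{|j-k|}$ for some $q<1$.

Put $b=B/M$ and, in this proof, $\epsilon=C\sqrt{(\log M)/M}$. Each $B_{jk}$ is a quadratic form in $\xi$ of rank $O(M)$ and norm $O(q^{|j-k|})$. The Hanson–Wright inequality [18] states that

$$\mathbb P\big(|\xi^HX\xi-\operatorname{tr}X|>C(\sqrt u\,\|X\|_F+u\|X\|)\big)\le4e^{-u}.$$

Thus, with probability tending to one,

$$|b_{jk}-\mathbb Eb_{jk}|\le\epsilon q^{|j-k|},\qquad|P_kG|\le C\sqrt M\qquad\text{for all }j,k. \tag{24}$$

For $j\ne k$, the mean $\mathbb Eb_{jk}=J_{jk}/(2M)$ is real.

Write $(\nabla x)_l=x_l-x_{l-1}$. If $L$ is Hermitian and annihilates constants, then $x^HLx=(\nabla x)^H\tilde L\nabla x$, where $\tilde L$ is Hermitian and

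$$\tilde L_{ll'}=-\sum_{j<l}\sum_{k\ge l'}L_{jk}\qquad(l\le l'). \tag{25}$$

Set $H=\tilde J/M$. The condition on the circle and the continuity of $\hat w$ give $c_{k-1,k}\ge cM$. By (9), the banded matrix $H$ satisfies $cI\preceq H\preceq CI$. Its Neumann series shows that the entries of $H^{-1}$ decay exponentially, so $\|H^{-1}\|_{\infty\to\infty}\le C$.

*Step 2: Tightness.* In the variables $g=\nabla\psi$, the gradient of $f^Hbf$ is

$$F_l(b,g)=-2\sum_{j<l\le k}\operatorname{Im}\big(b_{jk}e^{i(g_{j+1}+\dots+g_k)}\big).$$

Under (24),

$$\|F(b,0)\|_\infty\le C\epsilon,\qquad\|\partial_gF-H\|_{\infty\to\infty}\le C(\epsilon+\|g\|_\infty).$$

The map $g\mapsto g-H^{-1}F(b,g)$ is therefore a contraction of a ball $\|g\|_\infty\le C'\epsilon$. Its fixed point $g(b)$ is stationary and depends smoothly on $b$.

At this point, the matrix $\hat b_{jk}=b_{jk}e^{i(\psi_k-\psi_j)}$ has real row sums. Let $L$ be $\hat b$ minus the diagonal matrix of its row sums. By (24) and (25), $\|\tilde L-H/2\|\le C\epsilon$. Thus $\tilde L\succ0$, and (6) proves (a).

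*Step 3: Limiting variances.* Suppose that $k/M\to t\in(0,1)$ and $r/M\to s\in(s_1,s_2)$. The entries of $\Sigma$ near $(k,r)$ converge to the Fourier coefficients of $v=v_{s,t}$. By the Neumann series, those of $\Sigma^{-1}$ converge to the coefficients of $1/v$. All these coefficients are real and even.

If $l/M\to t$, then (3), dominated convergence and Parseval's identity give

$$\sum_{l'}H_{ll'}=-\frac1M\sum_{j<l\le k}(k-j)J_{jk}\longrightarrow-\int_{s_1}^{s_2}\sum_{m\in\mathbb Z^2}m_1^2\,\hat v(m)\,\widehat{(1/v)}(m)\,ds=\kappa(t).$$

Now fix $j=\lfloor tM\rfloor$ and $k=\lfloor t'M\rfloor$ with $0\le t<t'<1$. Let $a$ be the indicator of $\{j+1,\dots,k\}$, and put $x_l=a_l/\kappa(l/M)$. Since $H$ is bounded and banded and $\kappa$ is continuous, $|Hx-a|^2=o(M)$. Therefore

$$R_{jk}=\frac{a^TH^{-1}a}{M}=\frac{a^Tx}{M}+o(1)\longrightarrow R_\infty:=\Lambda(t')-\Lambda(t). \tag{26}$$

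The vector $\eta=J^+(e_k-e_j)$ has $\nabla\eta=H^{-1}a/M$, so $\|\nabla\eta\|_\infty\le C/M$. It follows that $\|\Delta_\eta\|\le\sigma^{-2}\|[D_\eta,\Sigma]\|\le C/M$.

Diagonalizing $i\Delta_\eta$ and applying Lyapunov's theorem gives

$$Z:=a^TH^{-1}F(b,0)=i\xi^H\Delta_\eta\xi\ \Longrightarrow\ \mathcal N(0,R_\infty). \tag{27}$$

The same argument applies to linear combinations of finitely many such variables. Their limiting covariances follow from (26) by polarization.

*Step 4: The nonlinear remainder.* Write $\psi_k-\psi_j=-Z+z(b)$, where

$$z(b)=a^Tg(b)+a^TH^{-1}F(b,0).$$

Differentiating with respect to the real or imaginary part of one entry $b_{j'k'}$ gives

$$\partial z=-\big[(\partial_gF)^{-1}a\big]^T\partial_bF(b,g)+\big[H^{-1}a\big]^T\partial_bF(b,0).$$

The two bracketed vectors are bounded in $\ell^\infty$ and differ there by $O(\epsilon)$. The two vectors $\partial_bF$ have at most $|j'-k'|$ nonzero entries. These entries are bounded and differ by $O(\epsilon|j'-k'|)$. Thus $|\partial z|\le C\epsilon|j'-k'|^2$ on the convex set of matrices in (24).

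For two data vectors $G,G'$ satisfying (24),

$$|b_{j'k'}-b'_{j'k'}|\le CM^{-1/2}q^{|j'-k'|}\big(|P_{j'}(G-G')|+|P_{k'}(G-G')|\big).$$

Summing and using Cauchy–Schwarz shows that $z$ is $C\epsilon$-Lipschitz in $G$ on this set. The set is invariant under conjugation, and $z(\bar G)=-z(G)$.

Extend $z$ to a Lipschitz function on $\mathbb C^d$ and antisymmetrize it under conjugation. The extension has mean zero and, by (G1), variance $O(\epsilon^2)$. Hence $z\to0$ in probability, and (27) proves (b). By (2) and dominated convergence, $\mathbb E\,\mathrm{St}(\psi)$ has the limit in (23), uniformly in $\phi_e$.

*Step 5: Optimality.* We use Le Cam's local asymptotic argument [19]. Keep $j,k,\eta$ as above, and put

$$\phi_e=\phi^0+h\eta/R_{jk}.$$

Here $\phi^0$ is uniform on the torus, and $h$ is independent with a finitely supported law. Then $\phi_e$ is uniform. Revealing $\phi^0$ can only help, and it reduces the estimation of $\phi_e[k]-\phi_e[j]$ to that of $h$.

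Put $x=h\eta/R_{jk}$. The log-likelihood ratio of $h$ against zero is

$$\sum_{j',k'}B_{j'k'}\big(1-e^{-i(x_{k'}-x_{j'})}\big)=\frac{hZ}{R_{jk}}-\frac{h^2}{2R_{jk}}+o_{\mathbb P}(1)$$

under the null law. Indeed, by (24) and $\|\nabla x\|_\infty=O(1/M)$, the quadratic term differs from its mean by $O(\epsilon)$, and the cubic remainder is $O(1/M)$.

By (27), the likelihood ratios converge jointly in law to those for observing $h+\mathcal N(0,R_\infty)$. The Bayes risk for the loss $1-\cos$ is the null expectation of a nonnegative continuous function of these ratios. By Fatou's lemma, its lower limit is at least the Bayes risk in the Gaussian experiment.

Now let the law of $h$ approximate $\mathcal N(0,A)$. For that prior, the posterior is Gaussian with variance $(A^{-1}+R_\infty^{-1})^{-1}$. Letting $A\to\infty$ shows that every sequence of estimators satisfies

$$\limsup\mathbb E\cos(\psi_k-\psi_j)\le e^{-R_\infty/2}$$

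under the uniform prior. Integrating over $t,t'$ and using (2) proves (c). ∎

Theorem 2 shows that the loss of focus under a smooth antenna pattern belongs to the data, so no better algorithm can remove it. If the aliased footprint $v_{s,t}-\sigma^2$ has no zero for any $s,t$, then $\kappa$ stays bounded as $\sigma\to0$. The limit in (23) then stays away from one even as the noise vanishes.

### C. Sharp-Edged Footprints

A sharp boundary, such as that of an isolated object in inverse SAR, behaves differently.

**Theorem 3 (Perfect focus from a sharp edge):** Let $w$ be the indicator of a centered disc of radius $0<\varrho<\pi$. For large $M$, (5) is tight with probability at least $1-e^{-cM/\log M}$, and

$$1-\mathrm{St}^\star\ \sim\ 1-\mathbb E\,\mathrm{St}(\psi)\ \sim\ \tau\ \asymp\ \frac{\log M}{M}.$$

*Proof:* Majorizing $w$ by a Gaussian and using (21) gives $\sigma^2I\preceq\Sigma\preceq CI$. We first show that

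$$c_{jk}\asymp M/u^2,\qquad u=|j-k|\ge1. \tag{28}$$

In terms of the Bessel function $\mathsf J_1$, we have $\hat w(\omega)=2\pi\varrho\,\mathsf J_1(\varrho|\omega|)/|\omega|$. The upper bound follows from $\hat w(\omega)^2\le C|\omega|^{-3}$ and (21).

For the lower bound, let $l=\lceil u(s_2-s_1)/5\rceil$. Take $r$ in the lower half of the band and $r+l\le r'\le r+2l$. The distance $|\omega_{j,r}-\omega_{k,r'}|$ is comparable to $u$, and its derivative in $r'$ lies in $[c,1]$. Consecutive Bessel arguments $z<z'$ therefore satisfy $z\ge\varrho$ and $c\le z'-z\le\varrho<\pi$.

The positive zeros of $\mathsf J_1$ are more than $\pi$ apart, and $\mathsf J_1(z)=\sqrt{2/(\pi z)}\cos(z-3\pi/4)+O(z^{-3/2})$. Compactness for bounded $z$ and this expansion for large $z$ give $\mathsf J_1(z)^2+\mathsf J_1(z')^2\ge c/z$. Summing over $r$ and $r'$ proves (28).

By (9),

$$\|x\|_J^2\asymp M\sum_{j\ne k}\frac{|x_j-x_k|^2}{(j-k)^2}. \tag{29}$$

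Fix $k$ and $x\in V$. Choose nested intervals $I_0=\{k\}\subset I_1\subset\cdots$ with $|I_{l+1}|\le2|I_l|$ that cover all pulses after $\lceil\log_2M\rceil$ steps. The averages of $x$ over these intervals satisfy

$$|x_{I_l}-x_{I_{l+1}}|^2\le2\sum_{j\in I_l,\ j'\in I_{l+1}\setminus I_l}\frac{|x_j-x_{j'}|^2}{(j-j')^2}.$$

These sets of pairs are disjoint, and the last average is zero. Cauchy–Schwarz and (29) give $x_k^2\le C(\log M)\|x\|_J^2/M$. Thus $J^+_{kk}\le C(\log M)/M$, and (9) gives the same bound for $\rho$.

Conversely, let $\chi_n[k]=M^{-1/2}e^{2\pi ikn/M}$ for $1\le n\le M/2$. By (29),

$$\|\chi_n\|_J^2\le CM\sum_{u\ge1}\min(u^{-2},n^2/M^2)\le Cn.$$

These vectors are orthonormal and orthogonal to constants, so $\operatorname{tr}J^+\ge\sum_n\|\chi_n\|_J^{-2}\ge c\log M$.

Hence $\tau\asymp\rho\asymp(\log M)/M$, while $d\asymp M^2$. Apply Theorem 1 with $p=c/\rho$ for the probability bound, and with $p=C\log M$ for the risk. ∎

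## VI. CONCLUSION

For Gaussian clutter under a known symmetric footprint, we have determined how well the idea behind MCA can work at wide angles. One semidefinite program is tight and efficient in every geometry with small $\rho\log d$. On a polar grid at fixed noise level, it is asymptotically optimal both for band-limited footprints with correlated adjacent pulses and for discs inside the range swath. The disc permits perfect focus in the limit. The band-limited footprint leaves a Brownian residual, and (22)–(23) give the best focus that any processor can obtain from it.

The results concern the weighted program (5), not the original eigenvector algorithm. They do not cover unknown scene texture, asymmetric footprints, or timing errors large enough to cause range migration.
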